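# Optimal Choice of Sample Fraction from the Data when the Bias is Slowly Varying

Claude

*Autonomous unpublished manuscript*

We study the number $k$ of upper order statistics in Pickands' estimator of a real extreme-value index. We assume that the tail quantile function has a regularly varying derivative and that the bias is slowly varying. The bias then dominates at the optimal $k$, without any third order condition. Suppose also that the absolute dyadic increment of the bias at level $t$, divided by $t^{1/2}$, is almost decreasing. Then an explicit data-driven $k$ has asymptotically the same mean squared error as the best deterministic intermediate $k$. With an exponent larger than $1/2$, no estimator comes within a bounded factor of that error for every such distribution.

*Mathematics Subject Classification:* 62G32, 62G20

*Key Words & Phrases:* extreme-value index, sample fraction, slowly varying bias, adaptive estimation

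## 1. Introduction

Let $X_1,X_2,\ldots$ be independent with a distribution function $F$ in an extreme-value domain of attraction: for suitable constants $c_n>0$ and $c_n'$,
$$F^n(c_nx+c_n')\to\exp\{-(1+\gamma x)^{-1/\gamma}\},\qquad 1+\gamma x>0. \tag{1.1}$$
Write $h:=\log2$. The estimator of Pickands (1975) for $\gamma\in\mathbb R$ is
$$\hat\gamma(k):=\frac1h\log\frac{X_{(n-k+1,n)}-X_{(n-2k+1,n)}}{X_{(n-2k+1,n)}-X_{(n-4k+1,n)}}. \tag{1.2}$$
To ensure finite moments, we truncate it at $\pm\log n$ and set it to $0$ if a spacing vanishes.

Fix integers $K_n$ with $K_n/n\to0$ and $\log K_n\sim\log n$, for instance $K_n=\lfloor n/\log n\rfloor$. Put
$$R_n(k):=E(\hat\gamma(k)-\gamma)^2,\qquad R_n:=\min_{1\le k\le K_n}R_n(k).$$
A sequence $k_0=k_0(n)\le K_n$ is called *optimal* if $R_n(k_0)\sim R_n$.

Let $V(x):=F^{\leftarrow}(1-e^{-x})$. We assume that $V$ eventually has a positive derivative and that
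$$V'(x+y)/V'(x)\to e^{\gamma y}\qquad(x\to\infty,\ y\in\mathbb R). \tag{1.3}$$
The systematic error of $\hat\gamma(k)$ is $B(\log(n/k))$, where
$$B(x):=\frac1h\log\frac{V(x)-V(x-h)}{V(x-h)-V(x-2h)}-\gamma\to0 .$$
We also assume that $B$ is eventually nonzero and that, for some $\rho\le0$,
$$B(x+y)/B(x)\to e^{\rho y}\qquad(x\to\infty,\ y\in\mathbb R). \tag{1.4}$$

Our subject is $\rho=0$, the "first case" of de Haan and Dekkers (1989), which includes the normal distribution. Their second order condition can be written as
$$e^{-\gamma y}\,V'(x+y)/V'(x)=1+\alpha(x)(y+o(1)),\qquad \alpha(x)\to0,\quad \alpha(x+y)/\alpha(x)\to1. \tag{1.5}$$
Integration over $y$ gives $B\sim\alpha$, so (1.5) implies (1.3) and (1.4) with $\rho=0$. Their Theorem 2.1 shows that the bias dominates at the optimal $k$, under an additional third order condition. That condition is used to place the bias function in the class $\Pi$ (their (2.6)), and we take it in the corresponding form
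$$g:=V''/V'\to\gamma,\qquad \{g(x+y)-g(x)\}/a(x)\to\pm y, \tag{1.6}$$
with $g$ continuous and $a>0$. It implies (1.5) with $\alpha=g-\gamma$.

The optimal $k$ depends on $F$. Data-driven versions were given for Hill's estimator by Hall and Welsh (1985), Drees and Kaufmann (1998) and Danielsson et al. (2001), and for the Pickands and moment estimators by Draisma et al. (1999). These methods are built to estimate $k_0$ consistently when $\rho<0$ and the bias behaves like a power of $n/k$. Drees and Kaufmann also obtain efficiency of their Hill estimator in a wider model. For $\gamma>0$, Grama and Spokoiny (2008), Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer, Sabourin and Taheri (2025) dispense with regular variation of the bias, at the cost of factors that grow with $n$. Belzile and Davison (2026) survey the field.

We first remove the third order condition from the theorem of de Haan and Dekkers and pass to the exact mean squared error (Section 2). Next put $D(x):=B(x)-B(x-h)$ and consider the one-sided condition that, for some $C$ and $x_0$,
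$$|D(y)|\le Ce^{\kappa(y-x)}|D(x)|\qquad\text{for }y\ge x\ge x_0. \tag{C$_\kappa$}$$
Condition (1.6) implies this for every $\kappa>0$. Our main result is an explicit rule $\hat k$ such that
$$E(\hat\gamma(\hat k)-\gamma)^2\sim R_n$$
for every real $\gamma$, whenever (1.3), (1.4) with $\rho=0$, and (C$_{1/2}$) hold. For $\rho<0$ the same rule loses only a bounded factor (Section 3).

No estimator can improve the exponent $1/2$ or the constant $1$. Moreover, every rule that estimates $k_0$ consistently in the power model loses an unbounded factor for some $F$ satisfying (1.6). Methods of that kind therefore cannot give our result (Section 4). We end with examples, among them the normal and Cauchy distributions (Section 5).

All limits are for fixed $F$, and $C$ denotes constants that may depend on $F$. We use the following facts from Bingham, Goldie and Teugels (1987). The convergence in (1.3)–(1.6) is locally uniform in $y$. If $f$ is measurable, of one sign, and $f(x+y)/f(x)\to e^{cy}$, then for each $\varepsilon>0$ Potter's bound $|\log\{f(x+y)/f(x)\}-cy|\le\varepsilon(1+|y|)$ holds for large $x$ and $x+y$.

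## 2. Optimal choice of k (deterministic case)

### 2.a. Pickands estimator

Put $p:=\gamma2^\gamma/(2^\gamma-1)$ and $q:=\gamma/(2^\gamma-1)$, both read as $1/h$ for $\gamma=0$. Let
$$Z:=\frac{p^2/2+q^2/4}{h^2},\qquad \mu_n(k):=\frac Zk+B^2\Big(\log\frac nk\Big).$$

**THEOREM 2.1.** *Suppose (1.3) and (1.4) hold. Then $R_n\sim\min_{k\le K_n}\mu_n(k)$, and $k_0$ is optimal if and only if $\mu_n(k_0)\sim R_n$. For optimal $k_0$ and $b_n:=\sqrt{k_0}\,B(\log(n/k_0))$,*
$$\sqrt{k_0}\,(\hat\gamma(k_0)-\gamma)-b_n\xrightarrow{d}N(0,Z).$$
*If $\rho=0$, then $|b_n|\to\infty$. If $\rho<0$, then $b_n^2\to Z/(2|\rho|)$.*

**REMARK.** Under (1.5), $\mu_n$ is uniformly equivalent to the asymptotic second moment used by de Haan and Dekkers. Their theorem thus holds under (1.5) alone. For $\rho<0$ the minimization of $\mu_n$ is classical.

**PROOF.** By Rényi's representation we may take $X_{(n-k+1,n)}=V(E_k)$, where $E_k=\sum_{l=k}^n\xi_l/l$ and the $\xi_l$ are independent standard exponentials. Put
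$$e_k:=E_k-\log(n/k),\qquad d_k:=e_k-e_{2k},\qquad \bar e_k:=|e_k|+|e_{2k}|+|e_{4k}|.$$
The means of $e_k$ and $d_k$ lie in $[0,1/k]$. Since $\log Ee^{t(\xi_1-1)}\le t^2$ for $|t|\le1/2$ and $\sum_{l\ge k}l^{-2}\le2/k$,
$$Ee^{\sqrt k|e_k|/2}\le6,\qquad Ee^{\sqrt k|d_k|/2}\le6. \tag{2.1}$$
The variables $d_k$ and $d_{2k}$ are independent, their laws do not depend on $n$, and $\sqrt{2k}\,d_k\to N(0,1)$ as $k\to\infty$.

Before truncation, $\hat\gamma(k)=\Phi(\log(n/k)-h+e_{2k},\,h+d_k,\,h+d_{2k})$, where
$$\Phi(u,s,t):=\frac1h\log\frac{V(u+s)-V(u)}{V(u)-V(u-t)}.$$
By (1.3), the gradient of $\Phi$ tends to $(0,p/h,-q/h)$ as $u\to\infty$ and $s,t\to h$. Apply the mean value theorem. For each $\varepsilon>0$ there is $\omega>0$ such that, for large $n$ and all $k\le K_n$,
$$\Big|\hat\gamma(k)-\gamma-B\Big(\log\frac nk\Big)-\frac{pd_k-qd_{2k}}h\Big|\le\varepsilon\bar e_k\qquad\text{if }\bar e_k\le\omega. \tag{2.2}$$
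Hence $N_n(k):=\sqrt k\{\hat\gamma(k)-\gamma-B(\log(n/k))\}$ tends in law to $N(0,Z)$ if $k\to\infty$ and $k\le K_n$.

We next show that
$$\limsup_{n\to\infty}\max_{k\le K_n}E|N_n(k)|^l<\infty\qquad\text{for every }l\ge1. \tag{2.3}$$
For a sufficiently large constant $x_1$, Potter's bound for $V'$ gives on $\{E_{4k}\ge x_1\}$
$$|\hat\gamma(k)|\le C\sum_{i\in\{k,2k\}}\{1+(h+d_i)+|\log(h+d_i)|\}.$$
Here $h+d_i$ lies between $\bar\xi/2$ and $\bar\xi$, where $\bar\xi$ is a mean of $i$ standard exponentials. The functions $y^l$ and $\max(0,-\log y)^l$ are convex, so by Jensen's inequality all moments of the right side are bounded in $k$. The event $\{E_{4k}<x_1\}$ has probability at most $e^{-n/C}$ by a binomial tail bound, and on it $|\hat\gamma(k)|\le\log n$. Thus all moments of $\hat\gamma(k)$ are uniformly bounded.

By (2.1) and the Cauchy–Schwarz inequality, the event $\{\bar e_k>\omega\}$ now contributes at most $Ck^{l/2}e^{-\omega\sqrt k/12}$ to $E|N_n(k)|^l$. On its complement, $|N_n(k)|\le C\sqrt k\,\bar e_k$ by (2.2). This proves (2.3).

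It follows that $EN_n(k)\to0$ and $EN_n^2(k)\to Z$, so $R_n(k)\sim\mu_n(k)\to0$ along every sequence $k\to\infty$ with $k\le K_n$. For fixed $k$, (1.3) shows that $\hat\gamma(k)$ has a nondegenerate limit law, so $R_n(k)$ stays away from zero. So does $\mu_n(k)$. Asymptotic minimizers of either function therefore tend to infinity. This proves all assertions except those on the size of $b_n$.

Potter's bound gives $B^2(x)\ge e^{-(2|\rho|+1)x}$ for large $x$. Hence
$$kB^2(\log(n/k))=O(1)\quad\Longrightarrow\quad k=O(n^{1-1/(2|\rho|+2)})=o(K_n). \tag{2.4}$$
Let $b_n^2\to c\in[0,\infty]$ along a subsequence. If $c<\infty$, then $\lfloor\lambda k_0\rfloor\le K_n$ eventually for every $\lambda>0$, and optimality gives
$$Z/\lambda+c\lambda^{2|\rho|}\ge Z+c.$$
Differentiating at $\lambda=1$, we get $2|\rho|c=Z$; in particular $\rho<0$. If $c=\infty$, comparison with $\lfloor k_0/2\rfloor$ gives $2^{-2|\rho|}\ge1$, so $\rho=0$. ∎

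### 2.b. The minimal risk and condition (C$_\kappa$)

Choose real numbers $k_*\in[1,K_n]$ with $k_*B^2(\log(n/k_*))\to1$, and put $r_n:=k_*^{-1/2}$. Such numbers exist by continuity and (2.4). They satisfy $k_*\to\infty$ and $k_*=o(K_n)$.

**LEMMA 2.2.** *Suppose (1.3) and (1.4) hold. If $\rho=0$ and (C$_\kappa$) holds for some $\kappa$, then $R_n\sim r_n^2$. If $\rho<0$, then $R_n\asymp r_n^2$.*

**PROOF.** In both cases $\sup_{y\ge x}|B(y)|\sim|B(x)|$. For $\rho<0$ this follows from Potter's bound. For $\rho=0$, a zero of $D$ beyond $x_0$ would make $B$ eventually periodic, hence eventually zero. So the continuous function $D$ has constant sign. Each sequence $B(x+ih)$, $i\ge0$, therefore tends monotonically to zero, and local uniformity in (1.4) gives the claim.

Consequently $\mu_n(k)\ge(1+o(1))Z^{2|\rho|}r_n^2$ uniformly for $k\ge Zk_*$. For $k\le Zk_*$ we have $\mu_n(k)\ge r_n^2$. Finally,
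$$\mu_n(\lfloor\lambda k_*\rfloor)\sim(Z/\lambda+\lambda^{2|\rho|})r_n^2,$$
and for $\rho=0$ we let $\lambda\to\infty$. ∎

**LEMMA 2.3.** *Suppose $g=V''/V'$ is eventually continuous and tends to $\gamma$.*

*(a) Condition (1.6) implies (C$_\kappa$) for every $\kappa>0$.*

*(b) Suppose that, for large arguments, $g'$ is continuous, has one sign and satisfies $|g'(y)|\le Ce^{\kappa(y-x)}|g'(x)|$ for $y\ge x$. Then (C$_\kappa$) holds.*

**REMARK.** Part (b) can be checked on $F$ itself. With $\sigma:=(1-F)/F'$ we have $g=\sigma'\circ V$ and $g'=(\sigma\sigma'')\circ V$. So (C$_{1/2}$) holds if, near the right endpoint, $\sigma'\to\gamma$, $\sigma''$ is continuous and of one sign, and $\sqrt{1-F}\,\sigma|\sigma''|$ is nonincreasing.

**PROOF.** The function $w_u(s):=V'(u-s)/\{V(u)-V(u-h)\}$ is a probability density on $[0,h]$. It is bounded away from zero and infinity, uniformly for large $u$. Integrating the derivative of $\log\{V(u)-V(u-h)\}$ gives
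$$\gamma+B(x)=\frac1h\int_0^h\!\!\int_0^hg(x-v-s)\,w_{x-v}(s)\,ds\,dv. \tag{2.5}$$
Hence
$$D(x)=\frac1h\int_{[0,h]^3}\{g(x-v-s)-g(x-v-h-t)\}\,w_{x-v}(s)\,w_{x-v-h}(t)\,ds\,dt\,dv.$$
In (a), the difference in braces is $\pm a(x)(h+t-s+o(1))$, so $|D|\asymp a$. Since (1.6) implies $a(x+y)/a(x)\to1$, Potter's bound applies. In (b),
$$|D(x)|\asymp\int_{[0,h]^3}\int_{v+s}^{v+h+t}|g'(x-u)|\,du\,ds\,dt\,dv,$$
and this integral inherits the inequality assumed for $|g'|$. ∎

## 3. Optimal choice of k (data-driven case)

### 3.a. Pickands estimator

Let $J:=\lfloor\log_2K_n\rfloor$ and
$$t_j:=2^{j/2}\,|\hat\gamma(2^j)-\hat\gamma(2^{j+1})|\quad(0\le j<J),\qquad \tau:=10\,(3+|\hat\gamma(2^J)|).$$
Put $\chi_j:=1$ if $t_j>\tau$ and $\chi_j:=-1$ otherwise. Taking the smallest minimizer in case of ties, define
$$\hat\jmath:=\mathop{\rm arg\,min}_{0\le j\le J}\ \sum_{i<j}\chi_i,\qquad \hat k:=2^{\hat\jmath}. \tag{3.1}$$

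**THEOREM 3.1.** *Suppose (1.3) and (1.4) hold, with any $\gamma\in\mathbb R$.*

*(i) If $\rho=0$ and (C$_{1/2}$) holds, then*
$$E\Big(\frac{\hat\gamma(\hat k)-\gamma}{\sqrt{R_n}}\mp1\Big)^2\to0,$$
*where the upper sign applies if $B$ is eventually positive and the lower sign otherwise. In particular $E(\hat\gamma(\hat k)-\gamma)^2\sim R_n$. This covers every $F$ satisfying (1.6).*

*(ii) If $\rho<0$, then $E(\hat\gamma(\hat k)-\gamma)^2=O(R_n)$.*

**REMARK.** Comparison of estimates across scales goes back to Lepski (1990), and in this problem to Drees and Kaufmann (1998). A critical value that does not grow with $n$ appears in Guillou and Hall (2001). Rule (3.1) fits a single step to the test outcomes, as Mallik et al. (2011) do with $p$-values in regression. The constant $10$ is chosen for the proof and is not tuned for finite samples. Since $F$ is fixed, there is no conflict with the minimax lower bound of Carpentier and Kim (2015).

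**PROOF.** Put
$$\beta_j:=B(\log(n/2^j)),\qquad s_j:=2^{j/2}|\beta_j-\beta_{j+1}|,\qquad\theta:=3+|\gamma|.$$
Call $j$ *irregular* if $|t_j-s_j|>9\theta$.

*Step 1: irregular indices are rare.* We show that, for large $n$ and every set $I$ of $m$ consecutive indices in $\{0,\ldots,J-1\}$,
$$P(\text{at least }m/2\text{ indices in }I\text{ are irregular})\le C3^{-m}. \tag{3.2}$$
Let $\zeta_i:=2^{i/2}|d_{2^i}|$ for $i\le J+1$, and $\zeta_{J+2}:=2^{(J+2)/2}|e_{2^{J+2}}|$. These variables are independent. With
$$Y_j:=\sum_{i=j}^{J+2}2^{-(i-j)/2}\zeta_i,$$
both $\bar e_{2^j}$ and $\bar e_{2^{j+1}}$ are at most $3\cdot2^{-j/2}Y_j$.

Put $M:=224\log18$ and take $\omega$ from (2.2) with $\varepsilon=1/(6M)$. A standard normal variable exceeds $3.5\sqrt2$ in absolute value with probability less than $10^{-6}$. We can therefore choose $j_0$, independent of $n$, such that $3M2^{-j_0/2}\le\omega$ and $P(\zeta_i>3.5)\le10^{-6}$ for $j_0\le i\le J+1$.

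Note that $p,q>0$ and $p+q=\gamma\coth(\gamma h/2)\le|\gamma|+2/h\le\theta$. If $j\ge j_0$, $Y_j\le M$ and $\zeta_j,\zeta_{j+1},\zeta_{j+2}\le3.5$, then (2.2) gives
$$|t_j-s_j|\le\frac{p\zeta_j+(p+q)\zeta_{j+1}/\sqrt2+q\zeta_{j+2}/2}{h}+6\varepsilon Y_j\le8.62\,\theta+1\le9\theta.$$
Let $L_1$ count the $i\ge j_0$ with $\zeta_i>3.5$, among $I$ and the next two indices. Let $L_2$ count the $j\in I$ with $Y_j>M$. Then $I$ contains at most $j_0+3L_1+L_2$ irregular indices. For $m\ge28j_0$, the event in (3.2) thus forces $L_1\ge m/7$ or $L_2\ge m/28$.

By independence,
$$P(L_1\ge m/7)\le2^{m+2}10^{-6m/7}\le4\cdot3^{-m}.$$
Further, $\sum_{j\in I}Y_j=\sum_iv_i\zeta_i$ with $0\le v_i\le4$ and $\sum v_i\le4m$. By (2.1) and Jensen's inequality, $E\exp(\sum_{j\in I}Y_j/8)\le\prod_i6^{v_i/4}\le6^m$. Hence
$$P(L_2\ge m/28)\le6^me^{-Mm/224}=3^{-m}.$$
This proves (3.2), since smaller $m$ are absorbed in $C$.

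*Step 2: location of $\hat\jmath$.* Let $G:=\{|\hat\gamma(2^J)-\gamma|\le1/5\}$. By (2.3), $P(G^c)=O(n^{-2})$. As $|\hat\gamma(\hat k)|\le\log n$ and $r_n^2\ge1/n$, we may neglect $G^c$. On $G$ we have $|\tau-10\theta|\le2$. So a regular index $j$ has $\chi_j=-1$ if $s_j\le1$, and $\chi_j=1$ if $s_j\ge20\theta$.

Define deterministic indices $j_-\le j_+$ in $\{0,\ldots,J\}$ by
$$j_-:=\max\{j:s_i\le1\text{ for all }i<j\},\qquad j_+:=\min\{j:s_i\ge20\theta\text{ for all }j\le i<J\}.$$
If $\hat\jmath=j_--m$ with $m\ge1$, minimality gives $\sum_{i=j_--m}^{j_--1}\chi_i\ge0$. If $\hat\jmath=j_++m$, it gives $\sum_{i=j_+}^{j_++m-1}\chi_i\le0$. In either case, on $G$, at least half of the $m$ indices in the sum are irregular. Writing $\Delta(j)$ for the distance from $j$ to $[j_-,j_+]$, we obtain
$$P(G,\ \Delta(\hat\jmath)=m)\le C3^{-m}. \tag{3.3}$$
Now use Hölder's inequality, (2.3) with $l=8$, and $3^{3/4}>2$:
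$$E[(\hat\gamma(\hat k)-\gamma-\beta_{\hat\jmath})^2;G]\le C\sum_{j=0}^J2^{-j}P(G,\hat\jmath=j)^{3/4}\le C2^{-j_-}. \tag{3.4}$$
Put $j_*:=\lfloor\log_2k_*\rfloor$, so that $2^{-j_*}\asymp r_n^2$ and $J-j_*\to\infty$.

*Step 3: proof of (i).* Let $B$ be eventually positive; otherwise replace $\beta_j$ by $-\beta_j$ in this step. Condition (C$_{1/2}$) gives
$$s_i\le Cs_j\qquad(i\le j<J). \tag{3.5}$$
For fixed $l$, (1.4) gives $\beta_{j_*+l}/r_n\to1$, and hence $s_{j_*+l}\to0$. By (3.5), $j_--j_*\to\infty$. So (3.4) is $o(r_n^2)$.

By definition $s_{j_+-1}<20\theta$, so (3.5) bounds $s_i$ by a constant for all $i<j_+$. Therefore
$$|\beta_j-\beta_{j_*+l}|\le C\sum_{i\ge j_*+l}2^{-i/2}\le C2^{-l/2}r_n\qquad(j_*+l\le j\le j_+).$$
Letting $n\to\infty$ and then $l\to\infty$ shows that $\beta_j/r_n\to1$ uniformly on $[j_-,j_+]$. Also $\beta_{j+1}/\beta_j\to1$ uniformly in $j<J$. Thus there are $\varepsilon_n\to0$ with $|\log(\beta_j/r_n)|\le\varepsilon_n(1+\Delta(j))$ for all $j\le J$. By (3.3),
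$$E[(\beta_{\hat\jmath}/r_n-1)^2;G]\le C\sum_{m\ge0}3^{-m}\big(e^{\varepsilon_n(1+m)}-1\big)^2\to0.$$
Together with (3.4) and Lemma 2.2, this proves (i).

*Step 4: proof of (ii).* Now $D\sim(1-2^{|\rho|})B$, so $s_j\asymp2^{j/2}|\beta_j|$ uniformly in $j$. For $m\ge0$ and indices in range, Potter's bound gives
$$|\beta_{j_*-m}|\le Cr_n,\qquad r_n/C\le|\beta_{j_*+m}|\le C2^{(1+|\rho|)m}r_n.$$
Hence $s_{j_*-m}\le C2^{-m/2}$ and $s_{j_*+m}\ge2^{m/2}/C$. The first bound gives $j_-\ge j_*-C$, so (3.4) is $O(r_n^2)$.

If $\hat\jmath=j+1$, then $\chi_j=-1$, and on $G$ this means $t_j\le11\theta$. All moments of $t_j-s_j$ are uniformly bounded by (2.3). So $P(G,\hat\jmath=j_*+m)\le C_l2^{-lm/2}$ for every $l$. Taking $l$ large gives $E[\beta_{\hat\jmath}^2;G]=O(r_n^2)$, and Lemma 2.2 completes the proof. ∎

### 3.b. Other estimators

**COROLLARY 3.2.** *Assume the conditions of Theorem 3.1(i). Let $\tilde\gamma(k)$ be estimators such that, for every sequence $k\to\infty$ with $k/n\to0$,*
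$$\tilde\gamma(k)-\gamma=O_P(k^{-1/2})+(1+o_P(1))\,B(\log(n/k)). \tag{3.6}$$
*Compute $\hat k$ from the first $\lfloor n/2\rfloor$ observations and $\tilde\gamma(\hat k)$ from the next $\lfloor n/2\rfloor$. Then $(\tilde\gamma(\hat k)-\gamma)/\sqrt{R_n}\to\pm1$ in probability, the sign being that of $B$.*

**REMARK.** Expansion (3.6) is the usual one for $\rho=0$; see de Haan and Peng (1998) for the Hill and moment estimators with $\gamma>0$. By the proof of Lemma 2.2, $\min\mu_n\sim R_n$ whatever positive variance replaces $Z$. So $R_n$ is also equivalent to the minimal asymptotic second moment of such an estimator.

**PROOF.** A choice of $k_*$ for sample size $\lfloor n/2\rfloor$ also serves for $n$, so $R_{\lfloor n/2\rfloor}\sim R_n$. We may thus consider two independent samples of size $n$. By (3.3) and Step 3, there are $\varepsilon_n\to0$ such that, with probability tending to one, $\hat k$ lies in
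$$\{k\le K_n:\ kr_n^2\ge1/\varepsilon_n,\ \ |B(\log(n/k))/r_n\mp1|\le\varepsilon_n\}.$$
By (3.6), the conclusion holds along every deterministic sequence in these sets, hence uniformly over them. Now condition on the first sample. ∎

## 4. Lower bounds

Let $H(k):=k^{-1}\sum_{i=0}^{k-1}\log(X_{(n-i,n)}/X_{(n-k,n)})$ be Hill's estimator.

**THEOREM 4.1.** *Fix $0<\gamma_1<\gamma_2$ and consider only distributions with $\gamma\in[\gamma_1,\gamma_2]$. Let $T_n$ be any sequence of estimators.*

*(i) For every $\kappa>1/2$ there is an $F$ satisfying (1.5) and (C$_\kappa$) such that $|T_n-\gamma|/\sqrt{R_n}\to\infty$ in probability along a subsequence.*

*(ii) There are an $F$ satisfying (1.6) and a subsequence along which $P\{|T_n-\gamma|\ge(1-\varepsilon)\sqrt{R_n}\}\to1$ for every $\varepsilon>0$.*

*(iii) Let $\tilde k<n$ be a data-driven choice with the following property. Whenever $g(x)=\gamma+ce^{\rho x}$ for large $x$, with $c>0$ and $\rho<0$, there is $c_F>0$ such that*
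$$P\{\tilde k\ge c_F\,n^{2|\rho|/(1+2|\rho|)}\}\to1. \tag{4.1}$$
*Then there is an $F$ satisfying (1.6) such that $|H(\tilde k)-\gamma|/\sqrt{R_n}\to\infty$ in probability along a subsequence. If $\tilde k\le K_n$, the same holds for $\hat\gamma(\tilde k)$.*

**REMARK.** The power of $n$ in (4.1) is the order of $k_0$ for both estimators. So (iii) applies to every rule with $\tilde k/k_0\to1$ or $\tilde k/k_0\to\infty$ in probability in the power model.

Tail perturbations were used for lower bounds by Hall and Welsh (1984) and Drees (2001), and at many scales by Carpentier and Kim (2015). Joining them into one distribution is a familiar device from slow-rate theorems such as Devroye (1983).

**PROOF.** In (ii) and (iii), put $\kappa:=1$.

*Step 1: a family of distributions.* Let $a$ be positive and continuous on $[0,\infty)$, with $\|a\|_1\le\gamma_2-\gamma_1$. Define $F_a$ by
$$g(x)=\gamma_2-\int_0^xa,\qquad V'(x)=\exp\int_0^xg,\qquad V(0)=0.$$
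Its index is $\gamma_a=\gamma_2-\|a\|_1$, and $g(x)-\gamma_a=\alpha_a(x):=\int_x^\infty a$. Since $V'(x)=1+\int_0^xgV'$ and $g$ decreases,
$$V'/V\ge g\ge\gamma_1. \tag{4.2}$$
Write $P_a$ for the law of the sample, and put
$$r_n(a):=\inf_{x\ge0}\max\{e^{x/2}/\sqrt n,\ \alpha_a(x)\}.$$
Each of $\gamma_a$, $\alpha_a(x)$ and $r_n(a)$ is Lipschitz in $a$ for the $L^1$ norm, with constant $1$.

Let $\mathcal A$ consist of those $a$ for which $\|a\|_1<\gamma_2-\gamma_1$ and $\log a$ is piecewise linear with finitely many pieces. Fix $a\in\mathcal A$, let $-\eta<0$ be the final slope of $\log a$, and put $\nu:=2\eta/(1+2\eta)$. Taking $x=(1-\nu)\log n$ shows that $r_n(a)=O(n^{-\nu/2})$.

*Step 2: perturbations.* For sequences $z\to\infty$, $A\to0$ and $\eta'\in(0,\eta]$, put
$$w(x):=A\min\{e^{\kappa(x-z)},e^{-\eta'(x-z)}\},\qquad \tilde a:=\max(a,w),\qquad\delta:=\|\tilde a-a\|_1=\gamma_a-\gamma_{\tilde a}.$$
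Suppose that
$$\delta\to0,\qquad nA^2e^{-z}=O(1). \tag{4.3}$$
For large $n$, $\tilde a$ belongs to $\mathcal A$ and agrees with $a$ on any prescribed bounded interval. We claim that events with $P_a$-probability tending to zero also have $P_{\tilde a}$-probability tending to zero.

Let $\tilde g,\tilde V$ belong to $\tilde a$, and put $\Gamma(x):=\int_0^x(g-\tilde g)$ and $\varphi:=V^{-1}\circ\tilde V$. The function $\Gamma$ is nonnegative and nondecreasing, and $\tilde V'=e^{-\Gamma}V'$. Thus $e^{-\Gamma}V\le\tilde V\le V$, and (4.2) gives $0\le x-\varphi(x)\le\Gamma(x)/\gamma_1$. Hence
$$|\log\varphi'(x)|=\Big|-\Gamma(x)+\int_{\varphi(x)}^xg\Big|\le\frac{\gamma_2}{\gamma_1}\Gamma(x).$$
At the point $\tilde V(x)$, the ratio $dF_{\tilde a}/dF_a$ equals $e^{\varphi(x)-x}/\varphi'(x)$. After integration by parts, the Kullback–Leibler divergence is
$$\mathrm{KL}(F_{\tilde a}\|F_a)=\int_0^\infty(\varphi'-1-\log\varphi')e^{-x}dx\le C\int_0^\infty\Gamma^2e^{C\Gamma}e^{-x}dx.$$

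We have $g(x)-\tilde g(x)\le\min\{\delta,\int_{-\infty}^xw\}$. For $x\le z$ this gives $\Gamma(x)\le Ae^{\kappa(x-z)}/\kappa^2$. For $x\ge z$ it gives
$$\Gamma(x)\le\min\{CA(1+x-z)^2,\ A/\kappa^2+\delta(x-z)\}.$$
So for large $n$,
$$n\,\mathrm{KL}\le CnA^2e^{-z}\Big\{\int_{-\infty}^0e^{(2\kappa-1)u}du+\int_0^\infty(1+u)^4e^{-u/2}du\Big\}=O(1).$$
It is here that $\kappa>1/2$ is used. The claim follows from the entropy inequality $P_{\tilde a}(\Omega)\log\{1/P_a(\Omega)\}\le n\,\mathrm{KL}+\log2$, valid for every event $\Omega$.

*Step 3: choice of the perturbation.* Fix $m\ge3$. We arrange (4.3) in such a way that, in the respective cases and with $P_{\tilde a}$-probability tending to one,
$$\begin{aligned}
&\text{(i)}&&|T_n-\gamma_{\tilde a}|\ge m\,r_n(\tilde a);\\
&\text{(ii)}&&|T_n-\gamma_{\tilde a}|\ge(1-2/m)\,r_n(\tilde a);\\
&\text{(iii)}&&\tilde k\ge k_n,\text{ for deterministic }k_n\text{ with }\alpha_{\tilde a}(\log(n/k_n))\ge m\,r_n(\tilde a).
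\end{aligned}\tag{4.4}$$
Write $W_n:=[n^{-\nu/4},n^{-\nu/8}]$, and let $S$ be a large constant.

(i) Take $\eta'=\eta$ and $c:=1/\kappa+1/\eta$. As $A$ runs through the integer powers of $4$ in $W_n$, the intervals $(cA/2,3cA/2)$ are disjoint, and their number tends to infinity. So we can choose $A=A_n$ among these powers with
$$P_a\{\gamma_a-T_n\in(cA/2,3cA/2)\}\to0.$$
Define $z$ by $nA^2e^{-z}=S^2$. Eventually $z\ge(1-\nu)\log n$, so $a(z+u)=o(A)$ for each $u$. Dominated convergence gives $\delta\sim cA$. By Step 2, $|T_n-\gamma_{\tilde a}|\ge cA/3$ with $P_{\tilde a}$-probability tending to one.

On the other hand, $\alpha_{\tilde a}(x)\le\alpha_a(x)+\int_x^\infty w$. Taking $x=z+\log S$ gives
$$r_n(\tilde a)\le A\{S^{-1/2}+S^{-\eta}/\eta+o(1)\}.$$
A large $S$ yields (4.4).

(ii) Take $z=\log n$ and $A=a(z)$. For large $n$, $\tilde a=a$ on $[0,z]$ and $\tilde a=w$ beyond $z$. Then $\delta=A(1/\eta'-1/\eta)$ can be given any positive value by the choice of $\eta'$. As in (i), choose $\delta$ among the integer powers of $2m$ in $W_n$ so that
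$$P_a\{\gamma_a-T_n\in(\delta/m,2\delta)\}\to0.$$
By Step 2, $|T_n-\gamma_{\tilde a}|\ge(1-1/m)\delta$ with $P_{\tilde a}$-probability tending to one. Since $r_n(\tilde a)\le r_n(a)+\delta\sim\delta$, this yields (4.4).

(iii) Let $k_n:=c_{F_a}n^\nu$ as in (4.1), and $x_n:=\log(n/k_n)$. For large $n$, $a(x_n)=c'k_n^{-1/2}$ with a constant $c'>0$. Take $z=x_n-\log S$, $A=a(z)$ and $\eta'=\eta/2$. Again $\tilde a=a$ on $[0,z]$. Condition (4.3) holds, so $P_{\tilde a}(\tilde k\ge k_n)\to1$.

We have $\alpha_{\tilde a}(x_n)=Qk_n^{-1/2}$ with $Q:=2c'S^{\eta/2}/\eta$. Taking $x=x_n+\log Q$ gives
$$r_n(\tilde a)\le\max(Q^{-1/2},Q^{-\eta/2})\,\alpha_{\tilde a}(x_n).$$
A large $S$ yields (4.4).

*Step 4: a single distribution.* Start with any $a_2\in\mathcal A$ and a point $y_2$ beyond its last knot. Given $a_{m-1}$ and $y_{m-1}$, first raise the final slope to $-1/m$ if it is smaller, from a point far beyond $y_{m-1}$ onward. The change in $L^1$ can be made arbitrarily small. Then apply Step 3 with a sufficiently large $n=n_m>n_{m-1}$. This gives $a_m\in\mathcal A$ such that

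- $a_m=a_{m-1}$ on $[0,y_{m-1}]$;
- $\|a_m-a_{m-1}\|_1\le2^{-m}r_{n_l}(a_l)$ for all $3\le l<m$;
- (4.4) holds for $a_m$ and $n_m$ with probability at least $1-1/m$.

Choose $y_m\ge\max(y_{m-1}+1,2\log n_m)$ beyond the last knot of $a_m$.

Now let $a:=\lim a_m$ and $F:=F_a$. Then $a=a_m$ on $[0,y_m]$ and $\|a-a_m\|_1\le2^{-m}r_{n_m}(a_m)$. Samples of size $n_m$ from $F_a$ and $F_{a_m}$, built from the same exponential variables, differ with probability at most $n_me^{-y_m}\to0$. By the Lipschitz property, (4.4) holds for $a$ along $(n_m)$ with probability tending to one, up to factors $1+o(1)$ in front of $r_n(a)$.

The slopes of $\log a$ have lower limit at least $0$. Hence $a/\alpha_a\to0$, and $F$ satisfies (1.5) with $\alpha=\alpha_a$. In (i) the slopes are eventually at most $\kappa$, so Lemma 2.3(b) gives (C$_\kappa$). In (ii) and (iii) they tend to $0$, which gives (1.6).

For large $n$, the infimum defining $r_n(a)$ is attained at the point $x_*$ where its two terms are equal. The number $ne^{-x_*}$ is a valid choice of $k_*$, so $R_n\sim r_n^2(a)$ by Lemma 2.2. This proves (i) and (ii).

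In (iii) we have, along the subsequence, $P(\tilde k\ge k_n)\to1$ and $\alpha(x_n)/r_n(a)\to\infty$. Thus eventually $x_*>x_n$ and $k_n^{-1/2}\le r_n(a)$. Kolmogorov's inequality gives $\max_{k\ge k_n}|e_k|=O_P(k_n^{-1/2})$, and (2.5) gives $B\ge\alpha$. By (2.2), uniformly for $k_n\le k\le K_n$,
$$\hat\gamma(k)-\gamma\ge\alpha(x_n)-O_P(k_n^{-1/2}).$$

For Hill's estimator, (4.2) gives
$$H(k)=\frac1k\sum_{i=1}^ki\log\frac{V(E_i)}{V(E_{i+1})}\ge\frac1k\sum_{i=1}^k\xi_i\{\gamma+\alpha(E_i)\}.$$
The means $k^{-1}\sum_{i\le k}\xi_i$ form a reversed martingale. By Doob's inequality they equal $1+O_P(k_n^{-1/2})$ uniformly for $k\ge k_n/3$. For $i\ge k_n/2$ we have $\alpha(E_i)\ge\alpha(E_{\lceil k_n/2\rceil})=(1+o_P(1))\alpha(x_n)$. So, uniformly for $k_n\le k<n$,
$$H(k)-\gamma\ge(\tfrac12-o_P(1))\,\alpha(x_n)-O_P(k_n^{-1/2}).$$
This proves (iii). ∎

## 5. Applications

*Normal distribution.* Mills' ratio $\sigma$ satisfies $\sigma(v)\sim v^{-1}$, $\sigma'(v)\sim-v^{-2}$ and $\sigma''(v)\sim2v^{-3}$. Since $V^2(x)\sim2x$,
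$$g(x)\sim-\frac1{2x},\qquad g'(x)\sim\frac1{2x^2}.$$
Thus (1.6) holds with $\gamma=0$, and we may take $k_*=4\log^2n$. Theorem 3.1 gives
$$E\,\hat\gamma(\hat k)^2\sim R_n\sim(2\log n)^{-2}.$$

*Cauchy distribution.* Here $V(x)=\cot(\pi e^{-x})$, $\gamma=1$ and $B(x)\sim-2\pi^2e^{-2x}/h$, so $\rho=-2$. The same rule gives $E(\hat\gamma(\hat k)-1)^2=O(n^{-4/5})$, which is the order of $R_n$.

*A distribution without the third order condition.* Let $g(x)=\gamma+\int_x^\infty y^{-2}(2+\sin y)\,dy$ for large $x$. Then (1.5) holds with $\alpha(x)\sim2/x$, but the oscillation rules out (1.6). Lemma 2.3(b) gives (C$_0$), so
$$E(\hat\gamma(\hat k)-\gamma)^2\sim R_n\sim4/\log^2n.$$

*Two distributions with no common optimal sequence.* For $0<\beta<1$, the function $g(x)=\gamma+\exp(-x^\beta)$ satisfies (1.6). For $\beta=1/2$, optimality requires $B(\log(n/k))=O(r_n)$, which forces $\log k=O(\sqrt{\log n})$. For $\beta=3/4$, it requires $1/k=O(r_n^2)$, which forces $\log k\ge(2+o(1))(\log n)^{3/4}$. No deterministic sequence is optimal for both distributions, whereas $\hat k$ asymptotically attains $R_n$ for each.

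## References

L.R. Belzile and A.C. Davison (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.

N.H. Bingham, C.M. Goldie and J.L. Teugels (1987). *Regular Variation.* Cambridge University Press.

S. Boucheron and M. Thomas (2015). Tail index estimation, concentration and adaptivity. *Electron. J. Statist.* **9**, 2751–2792.

A. Carpentier and A.K.H. Kim (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* **25**, 1133–1144.

J. Danielsson, L. de Haan, L. Peng and C.G. de Vries (2001). Using a bootstrap method to choose the sample fraction in tail index estimation. *J. Multivariate Anal.* **76**, 226–248.

L. Devroye (1983). On arbitrarily slow rates of global convergence in density estimation. *Z. Wahrsch. Verw. Gebiete* **62**, 475–483.

G. Draisma, L. de Haan, L. Peng and T.T. Pereira (1999). A bootstrap-based method to achieve optimality in estimating the extreme-value index. *Extremes* **2**, 367–404.

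H. Drees (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* **29**, 266–294.

H. Drees and E. Kaufmann (1998). Selecting the optimal sample fraction in univariate extreme value estimation. *Stochastic Process. Appl.* **75**, 149–172.

I. Grama and V. Spokoiny (2008). Statistics of extremes by oracle estimation. *Ann. Statist.* **36**, 1619–1648.

A. Guillou and P. Hall (2001). A diagnostic for selecting the threshold in extreme value analysis. *J. Roy. Statist. Soc. B* **63**, 293–305.

L. de Haan and A.L.M. Dekkers (1989). Optimal choice of sample fraction in extreme-value estimation. Report BS-R8927, CWI, Amsterdam.

L. de Haan and L. Peng (1998). Comparison of tail index estimators. *Statist. Neerlandica* **52**, 60–70.

P. Hall and A.H. Welsh (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12**, 1079–1084.

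P. Hall and A.H. Welsh (1985). Adaptive estimates of parameters of regular variation. *Ann. Statist.* **13**, 331–341.

J. Lederer, A. Sabourin and M. Taheri (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

O.V. Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

A. Mallik, B. Sen, M. Banerjee and G. Michailidis (2011). Threshold estimation based on a p-value framework in dose-response and regression settings. *Biometrika* **98**, 887–900.

J. Pickands III (1975). Statistical inference using extreme order statistics. *Ann. Statist.* **3**, 119–131.
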